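# Short Proofs of Tail Localization and Fast Rates for Adversarial Ramp Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Chen showed that near-optimal adversarial ramp classifiers put little weight on an independent Gaussian noise tail, and derived joint quadratic growth and a localized risk bound. We give simpler proofs of all three theorems, with equal or better constants. The two population theorems follow from one comparison of margins, based on the overlap of two intervals. It needs neither a deletion path nor the partial derivatives of the Gaussian risk. The finite-sample theorem follows by completing a square inside an exponential moment. This replaces local complexities, a variance condition, Talagrand's concentration inequality and dyadic peeling, and it removes the iterated logarithm from the bound.

**Keywords:** Adversarial classification, ramp loss, tail deletion, quadratic growth, offset processes

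## 1 Introduction

Weight on a noise coordinate changes an adversarial margin in two ways: it lowers the mean and widens the distribution. The first change always raises the ramp risk. The second can lower it, because the ramp is not convex. Wang, Wang and Chen [9] showed that widening cannot help once the risk is below one half. Their main results form a chain: a quadratic gain from deleting the tail, joint growth around the isotropic optimum, and a fast rate for approximate empirical minimizers.

We prove the whole chain from the definitions. Theorems 1–3 below imply the theorems with the same numbers in [9].

For a low-risk predictor, the distance from its risk to one half is proportional to the expected overlap of two concentric intervals, one of them displaced by the noise. Less noise therefore means less risk. Translating the ramp by $d$ sweeps out area $d$, which quantifies the gain from a larger mean. These two facts treat deletion and alignment in a single step. For the statistical bound, we subtract the growth quadratic from the empirical process and maximize over the entire sphere. The maximum is controlled by the squared norm of one sub-Gaussian vector.

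*Related Work.* The statements, the geometric constants, the choice of comparison predictors and the reduction to the sphere come from [9]. That paper differentiates the risk in mean and variance along a deletion path, and applies the Talagrand-type inequality of [2] on a dyadic grid. Its revision [10] keeps the deletion proof and again obtains a rate by peeling. The asymptotic efficiency results added there are outside our scope. Zekhnini et al. [11] obtain fast rates for general nonconvex losses with quadratic growth by chaining and peeling.

The overlap monotonicity is an elementary one-dimensional case of Anderson's inequality [1]. We take from Lecué and Rigollet [5] the method of carrying a penalty through symmetrization and contraction inside a Laplace transform. Localization by a negative quadratic term is developed in [4,7]. The contraction principle is that of Ledoux and Talagrand [6, Theorem 4.12], and the Gaussian linearization of a squared norm follows Hsu et al. [3].

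Our contribution is the margin comparison and an arrangement of these known tools that recovers the explicit constants of [9]. We prove the versions of the tools that we need, except for the bounded-differences inequality [8], which [9] also uses.

## 2 Model and a Margin Comparison

Let $X=(Y\mu+\xi,\tau G)\in\mathbb R^{r+k}$, where the uniform sign $Y$, the vector $\xi\sim N(0,\Lambda)$ and the vector $G\sim N(0,I_k)$ are independent. Norms of vectors are Euclidean, and $m=\|\mu\|$. The loss depends only on the signed input

$$\tilde X=YX\sim N(\bar\mu,\Sigma),\qquad \bar\mu=(\mu,0),\qquad \Sigma=\operatorname{diag}(\Lambda,\tau^2I_k).\tag{1}$$

A predictor $w=(a,b)\in\mathbb R^r\times\mathbb R^k$ is *feasible* if $\|w\|\le B$. Its loss under an attack of radius $\varepsilon$ is

$$\ell_w(\tilde X)=\phi(w^\top\tilde X-\varepsilon\|w\|),\qquad \phi(t)=\min\{1,\max\{0,1-t/\gamma\}\}.\tag{2}$$

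Write $P$ for expectation and $P_n$ for the average over independent copies $\tilde X_1,\dots,\tilde X_n$. Put $R(w)=P\ell_w$ and $R_n(w)=P_n\ell_w$. Let $R^*$ be the minimum of $R$ over feasible predictors, and let $\mathcal E(w)=R(w)-R^*$. The assumptions are those of [9].

**Assumption 1.** *$B,\gamma,\varepsilon>0$, $\ 0\le\tau\le\tau_{\max}<\infty$, and $\lambda_-I_r\preceq\Lambda\preceq\lambda_+I_r$ with $\lambda_->0$.*

**Assumption 2.** *Some feasible $(a_0,0)$ has risk at most $1/2-2\Delta$, where $\Delta>0$.*

Let $N$ be standard normal with density $\varphi$, and set $L(\nu,s)=\mathbb E\phi(\nu+sN)$ for $s\ge0$. By (1), $R(w)=L(\nu_w,s_w)$, where

$$\nu_w=a^\top\mu-\varepsilon\|w\|,\qquad s_w^2=a^\top\Lambda a+\tau^2\|b\|^2.$$

**Lemma 1 (Margin Comparison).** *We have $L(\nu,s)<1/2$ exactly when $\nu>\gamma/2$. In that case, for all $\nu'\ge\nu$ and $0<s'\le s$,*

$$L(\nu,s)-L(\nu',s')\ge(\nu'-\nu)\,\frac{\varphi(\nu'/s')}{s'}.\tag{3}$$

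*Proof.* Since $1-\phi(t)=\phi(\gamma-t)$ and $N$ is symmetric,

$$1-2L(\nu,s)=\mathbb E\,[\phi(\gamma-\nu+sN)-\phi(\nu+sN)].$$

If $\nu\le\gamma/2$, the bracket is nonpositive. If $\nu>\gamma/2$, it is $1/\gamma$ times the length of the overlap of $[0,\gamma]$ with $[\gamma-\nu,\nu]+sN$. Before the shift, these intervals have the same midpoint. Their overlap is therefore positive for small $s|N|$ and nonincreasing in $s|N|$. This proves the first claim and gives $L(\nu,s)\ge L(\nu,s')$.

Put $d=\nu'-\nu$ and let $p$ be the density of $\nu'+s'N$. Then

$$L(\nu,s')-L(\nu',s')=\int[\phi(x-d)-\phi(x)]\,p(x)\,dx.$$

The bracket is nonnegative, has integral $d$, and vanishes outside $[0,\gamma+d]\subseteq[0,2\nu']$. On the last interval, $p\ge p(0)=\varphi(\nu'/s')/s'$. $\square$

## 3 Tail Localization

The constants of [9] are

$$v_{\max}=B^2\max\{\lambda_+,\tau_{\max}^2\},\qquad \kappa=\frac{\gamma}{\sqrt{2\pi v_{\max}}}\exp\Big(-\frac{(m-\varepsilon)^2}{2\lambda_-}\Big),\qquad c_b=\frac{\varepsilon\kappa}{2\gamma B}.\tag{4}$$

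**Theorem 1 (Tail Deletion).** *Let Assumptions 1 and 2 hold. If $w=(a,b)$ is feasible and $R(w)<1/2$, in particular if $\mathcal E(w)\le\Delta$, then*

$$\mathcal E(w)\ge R(a,b)-R(a,0)\ge c_b\|b\|^2.\tag{5}$$

*Hence all population minimizers have $b=0$, and $R^*=\min_{\|a\|\le B}R(a,0)$ does not depend on $k$ or $\tau$.*

*Proof.* Lemma 1 gives $\nu_w>\gamma/2$, so $q=\|a\|>0$. The margin of $(a,0)$ has standard deviation $s'=\sqrt{a^\top\Lambda a}\le s_w$ and mean $\nu'=a^\top\mu-\varepsilon q$, with

$$\nu'-\nu_w=\varepsilon(\|w\|-q)=\frac{\varepsilon\|b\|^2}{\|w\|+q}\ge\frac{\varepsilon\|b\|^2}{2B}.\tag{6}$$

Moreover,

$$0<\nu'\le(m-\varepsilon)q,\qquad \sqrt{\lambda_-}\,q\le s'\le\sqrt{v_{\max}},\qquad\text{so}\qquad \frac{\varphi(\nu'/s')}{s'}\ge\frac\kappa\gamma.\tag{7}$$

Inserting (6) and (7) in (3) gives the second inequality in (5). The remaining claims follow because $(a,0)$ is feasible and its loss does not involve the tail. $\square$

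The proof uses $v_{\max}$ only to bound $a^\top\Lambda a$. It can therefore be lowered to $B^2\lambda_+$, which makes $c_b$ uniform over all $\tau\ge0$.

## 4 Isotropic Growth and Normalization

From now on, suppose that Assumption 1 holds with $\lambda_-=\lambda_+=\sigma_z^2$, and that

$$\Lambda=\sigma_z^2I_r,\qquad \mu=mu_\star,\qquad\|u_\star\|=1,\qquad B(m-\varepsilon)>\gamma/2.\tag{8}$$

Along a ray from the origin, the ramp is a hinge. That is, for every real $z$,

$$q\mapsto\phi(qz)=(1-qz_+/\gamma)_+\quad\text{is convex and nonincreasing on }[0,\infty).\tag{9}$$

With $M=m-\varepsilon+\sigma_zN$, the function $g(q)=R(qu_\star,0)=\mathbb E\phi(qM)$ is thus convex. Define

$$c_{\rm rad}=-g'(B)=\frac1\gamma\,\mathbb E\big[M\mathbf 1\{0<M<\gamma/B\}\big]>0,\qquad c_a=\min\Big\{\frac{c_{\rm rad}}B,\frac{\kappa m}{2\gamma B}\Big\},$$

where the derivative is computed by dominated convergence. When $r=1$, we may instead take $c_a=c_{\rm rad}/B$ in all that follows.

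**Theorem 2 (Joint Growth).** *Under (8), the predictor $w^*=(Bu_\star,0)$ is the only minimizer, and $R(w^*)<1/2$. Every feasible $w=(a,b)$ with $R(w)<1/2$ obeys*

$$\mathcal E(w)\ge c_a\|a-Bu_\star\|^2+c_b\|b\|^2.\tag{10}$$

*In particular, if $\Delta>0$ and $R(w^*)\le1/2-2\Delta$, then (10) holds whenever $\mathcal E(w)\le\Delta$.*

*Proof.* Let $R(w)<1/2$, so that again $\nu_w>\gamma/2$ and $q=\|a\|>0$. Compare $w$ directly with $(qu_\star,0)$, for which $\nu'=(m-\varepsilon)q\ge\nu_w$ and $s'=\sigma_zq\le s_w$ satisfy (7). Lemma 1 and convexity give

$$R(w)-g(q)\ge c_b\|b\|^2+\frac{\kappa m}\gamma(q-a^\top u_\star),\qquad g(q)-g(B)\ge c_{\rm rad}(B-q).$$

Add these inequalities and use

$$\|a-Bu_\star\|^2=2B(q-a^\top u_\star)+(B-q)^2\le2B(q-a^\top u_\star)+B(B-q).$$

If $r=1$, then $\nu_w>0$ forces $a^\top u_\star=q$, so the angular term vanishes. In either case, $R(w)-R(w^*)$ is at least the right side of (10). Finally, $R(w^*)<1/2$ by Lemma 1 and (8), so $w^*$ also has smaller risk than every remaining predictor. $\square$

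*Normalization.* Following [9], set $S_B(w)=Bw/\|w\|$, with $S_B(0)$ a fixed vector of norm $B$. A feasible $w$ equals $cS_B(w)$ for some $c\in[0,1]$, so (9) gives $\ell_{S_B(w)}\le\ell_w$. For feasible $\hat w$ and $\rho\ge0$, it follows that

$$R_n(\hat w)\le\inf_{\|w\|\le B}R_n(w)+\rho\quad\Longrightarrow\quad R_n(S_B(\hat w))-R_n(w^*)\le\rho.\tag{11}$$

## 5 Localized Risk Without Peeling

Fix $\Delta$ as in Theorem 2. In this section $w$ ranges over the sphere $\|w\|=B$, where the attack penalty is the constant $\varepsilon B$. Put

$$h_w=\ell_w-\ell_{w^*},\qquad \delta_w=w-w^*,\qquad D=\operatorname{diag}(c_aI_r,c_bI_k),$$

so that the right side of (10) is $\delta_w^\top D\delta_w$. Let $\Gamma_z=\Lambda+\mu\mu^\top$, $\Gamma=\Sigma+\bar\mu\bar\mu^\top$ and $T=\operatorname{tr}\Gamma$. The statistical constants of [9] are the trace and the operator norm of $H=\gamma^{-2}D^{-1/2}\Gamma D^{-1/2}$:

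$$K^2=\frac1{\gamma^2}\Big(\frac{\operatorname{tr}\Gamma_z}{c_a}+\frac{\tau^2k}{c_b}\Big),\qquad V=\frac1{\gamma^2}\max\Big\{\frac{\|\Gamma_z\|_{\rm op}}{c_a},\frac{\tau^2}{c_b}\Big\}.\tag{12}$$

With independent uniform signs $\sigma_i$, define

$$\zeta_1=\frac1{\sqrt n}\sum_i\sigma_i\tilde X_i,\qquad\zeta_2=\frac1{\sqrt n}\sum_i(\tilde X_i-\bar\mu).$$

We have $\zeta_2\sim N(0,\Sigma)$ and $\mathbb Ee^{\sigma_iv^\top\tilde X_i}=\cosh(v^\top\bar\mu)e^{v^\top\Sigma v/2}$. Since $\cosh x\le e^{x^2/2}$, both vectors satisfy

$$\mathbb E\zeta_j=0,\qquad\mathbb E\|\zeta_j\|^2\le T,\qquad\mathbb Ee^{v^\top\zeta_j}\le e^{v^\top\Gamma v/2}\quad\text{for all }v.\tag{13}$$

Given a convex nondecreasing $\Psi:\mathbb R\to\mathbb R$ and a continuous deterministic penalty $\Omega$, write

$$\mathcal J[F_w]=\mathbb E\,\Psi\Big(\sup_w\{F_w-\Omega(w)\}\Big).$$

This functional is convex in the random process $F$. Our processes are continuous in $w$ and vanish at $w^*$, so the suprema are measurable and bounded below.

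*Symmetrization and Contraction.* Suppose $f_{w^*}=0$ and $|f_w(x)-f_{w'}(x)|\le\beta|(w-w')^\top x|$. The two classical inequalities remain valid with a penalty [5,6]:

$$\mathcal J[(P-P_n)f_w]\le\mathcal J\Big[\frac2n\sum_i\sigma_if_w(\tilde X_i)\Big]\le\mathcal J\Big[\frac{2\beta}{\sqrt n}\,\delta_w^\top\zeta_1\Big].\tag{14}$$

We recall the proofs. For the first, Jensen's inequality replaces $P$ by the average over an independent sample $(\tilde X_i')$. The resulting process has the law of $n^{-1}\sum_i\sigma_i(f_w(\tilde X_i')-f_w(\tilde X_i))$. This is the average of two processes distributed as the middle one, and convexity applies.

For the second, replace the terms $y_w=2f_w(\tilde X_i)/n$ by $z_w=2\beta\delta_w^\top\tilde X_i/n$ one index at a time. Condition on everything except $\sigma_i$, and collect the other terms and the penalty in $C_w$. The two numbers $\sup_w(C_w\pm y_w)$ have maximum $\sup_w(C_w+|y_w|)$ and sum $\sup_{w,w'}(C_w+C_{w'}+|y_w-y_{w'}|)$. Neither quantity decreases when $z$ replaces $y$. The new pair is thus obtained by spreading the old pair at fixed sum and then raising its smaller entry. Neither operation lowers the sum of the two $\Psi$-values.

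**Lemma 2 (Two Deviation Bounds).** *Let $t>0$. Each of the following holds with probability at least $1-e^{-t}$, uniformly on the sphere:*

$$(P-P_n)h_w\le\frac{3B\sqrt T}{2\gamma\sqrt n}+\sqrt{\frac{2t}n},\tag{15}$$

$$2(P-P_n)h_w\le\delta_w^\top D\delta_w+\frac{7(K^2+Vt)}n.\tag{16}$$

*Here $c_a,c_b$ may be any positive numbers, with $K,V$ given by (12).*

*Proof.* The function $x\mapsto\phi(x)+x/(2\gamma)$ has slopes $\pm1/(2\gamma)$. Hence (14) applies to $f_w(x)=\frac32[h_w(x)+\delta_w^\top x/(2\gamma)]$ with $\beta=3/(4\gamma)$. Since

$$(P-P_n)h_w=\frac23\,(P-P_n)f_w+\frac13\cdot\frac{3\,\delta_w^\top\zeta_2}{2\gamma\sqrt n},$$

convexity of $\mathcal J$ yields

$$\mathcal J[(P-P_n)h_w]\le\max_{j=1,2}\mathcal J\Big[\frac{3\,\delta_w^\top\zeta_j}{2\gamma\sqrt n}\Big].\tag{17}$$

First take $\Omega=0$ and $\Psi(x)=x$. By (13) and (17), $\sup_w(P-P_n)h_w$ has mean at most $3B\sqrt T/(2\gamma\sqrt n)$. The bounded-differences inequality [8] states that a function of $n$ independent observations, each of which can move it by at most $c$, exceeds its mean by more than $c\sqrt{nt/2}$ with probability at most $e^{-t}$. As $|h_w|\le1$, we can take $c=2/n$. This gives (15).

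Next take $\Omega(w)=\frac12\delta_w^\top D\delta_w$ and $\Psi(x)=\exp(8nx/(27V))$. With $\theta=\gamma^{-1}D^{-1/2}\zeta_j$, completing the square gives

$$\frac{3\,\delta_w^\top\zeta_j}{2\gamma\sqrt n}-\Omega(w)\le\frac{9\|\theta\|^2}{8n}.$$

Let $\mathbf N$ be an independent standard normal vector, and let $\lambda_l\in[0,V]$ be the eigenvalues of $H$. By (13), each term on the right of (17) is at most

$$\mathbb Ee^{\|\theta\|^2/(3V)}=\mathbb Ee^{\sqrt{2/(3V)}\,\mathbf N^\top\theta}\le\mathbb Ee^{\mathbf N^\top H\mathbf N/(3V)}=\prod_l\Big(1-\frac{2\lambda_l}{3V}\Big)^{-1/2}\le e^{K^2/V}.$$

The last step uses $-\log(1-x)\le3x$ on $[0,2/3]$. Markov's inequality now bounds $\sup_w\{(P-P_n)h_w-\Omega(w)\}$ by $27(K^2+Vt)/(8n)$, except with probability at most $e^{-t}$. This implies (16). $\square$

The linear term in $f_w$ serves only to match the constants of [9]. Applying (14) directly to $h_w$ gives (16) with 12 in place of 7.

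For $0<\eta<1$, define the empirical gap $g_S^*(w)=[R_n(w)-R_n(w^*)]_+$ and

$$U_n'=\frac{3B\sqrt T}{2\gamma\sqrt n}+\sqrt{\frac{2\log(2/\eta)}n},\qquad A_n'=\frac{7\,(K^2+V\log(2/\eta))}n.$$

**Theorem 3 (Localized Risk).** *Under (8), there is an event of probability at least $1-\eta$ on which every $w$ with $\|w\|=B$ and $U_n'+g_S^*(w)\le\Delta$ satisfies both (10) and*

$$\mathcal E(w)\le\min\{1,\;U_n'+g_S^*(w),\;A_n'+2g_S^*(w)\}.\tag{18}$$

*If $w=S_B(\hat w)$ with $\hat w$ as in (11), the same holds with $\rho$ in place of $g_S^*(w)$ throughout.*

*Proof.* Intersect the two events of Lemma 2 at $t=\log(2/\eta)$. We always have $\mathcal E(w)\le1$ and $\mathcal E(w)\le g_S^*(w)+(P-P_n)h_w$. By (15), $\mathcal E(w)\le U_n'+g_S^*(w)\le\Delta$, so (10) holds. Then (16) gives

$$2\mathcal E(w)\le2g_S^*(w)+\delta_w^\top D\delta_w+A_n'\le2g_S^*(w)+\mathcal E(w)+A_n'.$$

This proves (18). For the last claim, (11) gives $g_S^*(w)\le\rho$. $\square$

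*Comparison of Constants.* Theorem 3 of [9] is the same statement with $U_n'$ and $A_n'$ replaced by

$$2U_n^\partial(\eta/2)=\frac{4B\sqrt T}{\gamma\sqrt n}+\sqrt{\frac{2\log(4/\eta)}n},\qquad A_n=\frac{1+64K^2+(8V+16/3)\,t_n}n,$$

where $t_n=\log\big(2(\lceil\log_2n\rceil+1)/\eta\big)$. Term by term, $U_n'\le2U_n^\partial(\eta/2)$ and $A_n'\le A_n$. Our entrance condition is therefore weaker and our conclusion stronger, for all parameter values.

The entry-free bound [9, Corollary 2] is improved in the same way, using its reduced constants.

**Corollary 1 (Risk Bound Without Entry).** *Cap $c_a$ and $c_b$ at $\Delta/(4B^2)$, and let $\tilde D,\tilde K,\tilde V$ be the resulting values of $D,K,V$. With probability at least $1-\eta$, every $w$ on the sphere satisfies*

$$\mathcal E(w)\le\min\Big\{1,\;\frac{7(\tilde K^2+\tilde V\log(1/\eta))}n+2g_S^*(w)\Big\}.$$

*Proof.* We have $\delta_w^\top\tilde D\delta_w\le\mathcal E(w)$ on the whole sphere. This follows from (10) when $\mathcal E(w)\le\Delta$, and from $\|\delta_w\|\le2B$ otherwise. Apply (16) with $\tilde D$ and $t=\log(1/\eta)$, and rearrange as above. $\square$

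## 6 Discussion

Each step rests on an elementary property of the ramp. Its symmetry and unit height give tail deletion and alignment. Its convexity along rays gives radial growth. Its bounded slope reduces the empirical process to a linear one, which the growth quadratic absorbs at all scales at once.

For fixed structural parameters, the fast term has order $(r+\tau^2k+\log(2/\eta))/n$. The constants are still large. In the baseline experiment of [9], with $n=8192$, $\eta=0.05$ and the scalar choice of $c_a$, the fast term falls from about $1.15$ to $0.24$ and the global term from about $0.138$ to $0.070$. The global term thus remains the smaller one at that sample size. As in [9], joint growth requires isotropy, the tolerance $\rho$ refers to the global empirical minimum, and the bounds concern ramp risk.
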